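# The One-Time Pad Bound for Local Regularizers Is Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jafar, Asilis and Dughmi (2025) used the one-time pad to build a learnable multiclass problem on which every local regularizer has transductive error at least $1/4$. They conjectured that local regularizers also fail on this problem in the PAC model. We show that their constant is exact and their conjecture is false: a single local regularizer has transductive error $1/4+o(1)$ and PAC learns the class. We then determine what other secret-sharing schemes can achieve. Among all threshold schemes for the same secrets that yield a learnable class, the largest transductive error that can be forced is exactly $1/2$, and none prevents PAC learning by a local regularizer. Keeping the pad but restricting the secrets raises the error to $1$. The main tool behind the exact constants is a hat-guessing strategy in which most guesses are unaffected by changing any few hats.

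## 1 Introduction

Binary classification has a universal learning rule: output any hypothesis that fits the data. No comparably simple rule is known for multiclass classification. Daniely and Shalev-Shwartz (2014) found learnable classes with no proper learner, which rules out empirical risk minimization and ordinary regularization. The general learners that are known rest on one-inclusion graphs and list learning (Brukhim et al., 2022).

Asilis et al. (2024a,b) proposed *local regularization* as a simple improper alternative. Each test point ranks the hypotheses in advance and is labeled by the best-ranked hypothesis that fits the sample. Jafar, Asilis and Dughmi (2025) showed that this rule is not universal in the transductive model. Each hypothesis in their class $\mathcal H_{\rm otp}$ splits the domain into two halves, treats the split as a secret, and labels the halves with the two shares of a one-time pad. The class is learnable, yet every local regularizer has transductive error at least $1/4$ on it. They conjectured that $\mathcal H_{\rm otp}$ defeats local regularizers in the PAC model as well. Hou (2026) has since proved that local regularization is not universal for PAC learning. His class is built from tournaments, and his result does not decide the conjecture.

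This paper determines how far the secret-sharing argument can be pushed. For $\mathcal H_{\rm otp}$ itself, neither the constant nor the model can be improved. We construct one local regularizer that has transductive error $1/4+o(1)$ and is also a PAC learner (Theorem 6.1). The conjecture is therefore false, and $\mathcal H_{\rm otp}$ separates the two models. The transductive obstruction does leave a trace: the optimal PAC sample complexity of a local regularizer on this class is $\Theta(\frac1\epsilon\log\frac1{\epsilon\delta})$, against $\Theta(\frac1\epsilon\log\frac1\delta)$ for unrestricted learners (Theorem 4.3).

We next replace the pad by an arbitrary threshold scheme whose secrets are all the balanced partitions of the domain, with no bound on the length of the shares. Whenever the resulting class is learnable, a local regularizer PAC learns it. With three or more players, as in the scheme of Shamir (1979), a local regularizer also learns it transductively (Proposition 3.2 and Theorem 4.2). With two players, a scheme made of random matchings improves the lower bound from $1/4$ to $1/2$, and no scheme does better (Theorems 6.2 and 6.3). These upper bounds need the large supply of secrets. The pad restricted to a few secrets forces transductive error tending to $1$ and defeats local regularizers in the PAC model (Theorem 7.1).

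The transductive upper bounds come from a hat-guessing game. The lower bound of Jafar et al. finds cycles of length four among the preferences that a test point would need. Each test point can break all such cycles by giving up on a quarter of the hypotheses. The difficulty is to coordinate the points so that no target is given up by much more than a quarter of either of its halves, while most points make the same choice for the target as for its competitors. This calls for a balanced hat-guessing strategy, as in Butler et al. (2008), that is also insensitive to changes in a few hats. We build one from a linear sketch.

## 2 Preliminaries

### 2.1 Notation

We write $[d]=\{1,\dots,d\}$, and we represent domain points modulo $d$ by elements of $[d]$. We identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. For a statement $P$, the bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise. Distance between strings is Hamming distance.

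### 2.2 Learning Theory

We consider realizable learning of a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ under the 0-1 loss. A **transductive instance** of size $n$ consists of points $x_1,\dots,x_n$, possibly repeated, and a target $h^*\in\mathcal H$. A learner makes a **mistake** at $x_j$ if it mislabels $x_j$ when trained on the other $n-1$ labeled points. Its **transductive error** is the number of mistakes divided by $n$.

The **PAC sample complexity** of a learner is the least $n_0(\epsilon,\delta)$ with the following property. For every realizable distribution and every $n\ge n_0$, training on $n$ independent examples gives error at most $\epsilon$ with probability at least $1-\delta$.

### 2.3 Local Regularization

**Definition 2.1** (Asilis et al., 2024b). A **local regularizer** is a map $\psi:\mathcal H\times\mathcal X\to\mathbb R_{\ge0}$. A learner is **induced** by $\psi$ if its prediction at each $x$ is $h(x)$ for some $h$ minimizing $\psi(\cdot,x)$ among the hypotheses consistent with the sample. A guarantee holds for $\psi$ if it holds for all induced learners.

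In all our classes, only finitely many hypotheses are consistent with a nonempty sample, so minimizers exist. Let $\mathrm{err}_n(\psi)$ be the largest transductive error of an induced learner on an instance of size $n$, and set
$$\mathrm{err}(\mathcal H)=\inf_\psi\ \limsup_{n\to\infty}\ \mathrm{err}_n(\psi).$$

For lower bounds, we break ties in $\psi(\cdot,x)$ by a fixed enumeration of $\mathcal H$ to obtain a strict order $\prec_x$. The **canonical learner** predicts with the $\prec_x$-least consistent hypothesis. It is induced by $\psi$, and it depends only on the set of training examples.

### 2.4 Secret Sharing

Let $k\ge2$, $m\ge1$ and $d=km$. A **secret** is a map $C:[d]\to\{0,\dots,k-1\}$ whose **parts** $P_i(C)=C^{-1}(i)$ all have size $m$. A **$(t,k)$-scheme** consists of disjoint finite sets of shares $Y_0,\dots,Y_{k-1}$, one for each player, and a distribution on $Y_0\times\dots\times Y_{k-1}$ for each secret. It must satisfy two conditions.

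- *Reconstruction.* Tuples in the supports of different secrets agree in fewer than $t$ positions.
- *Privacy.* The marginal on any $t-1$ positions does not depend on the secret.

We discard shares that never occur. The **one-time pad** is the $(2,2)$-scheme that deals the shares $(0,A)$ and $(1,B)$, where $A\in\{0,1\}^d$ is uniform and $B=A\oplus C$.

## 3 Sharing Classes

We first extend the construction of Jafar et al. to arbitrary schemes.

**Definition 3.1.** Fix $t\le k$, and choose a $(t,k)$-scheme for each $m\ge1$, with disjoint shares for different $m$. Let $\mathcal H_m$ consist of the functions
$$h:\mathbb N\to\textstyle\bigcup_iY_i,\qquad h(x)=y_{C(x\bmod d)},$$
where $C$ is a secret and $(y_0,\dots,y_{k-1})$ lies in its support. We write $C_h$ for the secret of $h$. The union $\bigcup_m\mathcal H_m$ is a **$(t,k)$-sharing class**.

The one-time pad gives $\mathcal H_{\rm otp}$, whose hypotheses we denote by $h_{A,B}$. A single labeled example reveals $m$, and the regularizers we construct see a point only modulo $d$. We therefore work with one $\mathcal H_m$ at a time, on the domain $[d]$.

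Only the threshold $t=2$ is of interest.

**Proposition 3.2.** *If $t\ge3$, a $(t,k)$-sharing class is not learnable. If $t=1$, every local regularizer learns it in both models.*

*Proof.* Let $t\ge3$, and take shares $y_0\in Y_0$ and $y_1\in Y_1$ of some hypothesis in $\mathcal H_m$. By privacy, they occur together under every secret. Every map $[m]\to\{0,1\}$ extends to a secret, so the class realizes every labeling of $[m]$ by $y_0,y_1$. As $m$ is arbitrary, the class is not learnable.

If $t=1$, one example determines the secret. Every consistent hypothesis is then correct on each of the $k$ parts that the sample meets. ∎

From now on $t=2$. We will use the following lower bound, which is what the proof of the main theorem of Jafar et al. establishes.

**Theorem 3.3** (Jafar et al., 2025). *For every $m\ge2$ and every local regularizer for $\mathcal H_{\rm otp}$, there are $h\in\mathcal H_m$ and a part $P$ of $C_h$ such that the canonical learner makes at least $m/4$ mistakes on the instance $(P,h)$.*

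Samples with two labels are easy. By reconstruction, every consistent hypothesis has the secret of the target, so it is correct on each part that the sample meets. In an instance with at least two labels, a mistake can thus occur only at a point whose label is unique. Such an instance causes at most $k$ mistakes.

It remains to treat samples with a single label $v$. For $x\in T\subseteq[d]$, consider the hypotheses that have $v$ as a label and equal $v$ on $T\setminus\{x\}$. Call one of them *right* if it equals $v$ at $x$, and *wrong* otherwise. We say that $\psi$ **succeeds at $(v,T,x)$** if some right hypothesis has a smaller score at $x$ than every wrong one.

Consider an instance of size at least two whose only label is $v$ and whose set of points is $T$. A repeated point is never a mistake. Hence the number of mistakes is at most the number of $x\in T$ for which $\psi$ does not succeed at $(v,T,x)$.

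Our regularizers let each share give up on one point, its *mark*. Since a scheme may have very many shares, we also need to rank them. Let $M\le k^d$ be the number of secrets. By privacy, we can fix for each share $v$ and secret $C$ a hypothesis $h_{v,C}$ with secret $C$ that has $v$ as a label. Say that $v$ **calls** $w$ if $w\ne v$ is a label of some $h_{v,C}$.

**Definition 3.4.** A map $\mathrm{rk}$ from shares to nonnegative integers is an **admissible ranking** if each share $w$ is called by at most $(k-1)M$ shares $v$ with $\mathrm{rk}(v)\le\mathrm{rk}(w)$. For $v\in Y_i$, the pair $(v,T)$ is **slack** if at least $6d^k\ln k$ secrets satisfy $T\subseteq P_i(C)$.

Admissible rankings exist. Each share calls at most $(k-1)M$ others, so every nonempty set of shares has a member that is called by at most $(k-1)M$ members. Give that member the highest remaining rank, remove it, and repeat. For the one-time pad, each share is a label of exactly $M$ hypotheses, and we always take $\mathrm{rk}\equiv0$.

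**Lemma 3.5.** *For every admissible ranking there is a map $c$ from shares to $[d]$ with the following property. If $(v,T)$ is slack and $x\in T$, then some hypothesis equals $v$ on $T$ and has $c(w)=x$ or $\mathrm{rk}(w)<\mathrm{rk}(v)$ for each of its labels $w\neq v$.*

*Proof.* Choose the marks $c(w)$ independently and uniformly. For a slack pair $(v,T)$ with $v\in Y_i$, and for $x\in T$, let $E_{v,T,x}$ be the event that no $h_{v,C}$ with $T\subseteq P_i(C)$ has the stated property. By reconstruction, no two of these hypotheses have a common label other than $v$. Hence
$$\Pr[E_{v,T,x}]\le(1-d^{1-k})^{6d^k\ln k}\le k^{-6d}.$$

The event depends only on the marks of shares $w$ that are called by $v$ and satisfy $\mathrm{rk}(w)\ge\mathrm{rk}(v)$. There are at most $(k-1)M$ such shares. By admissibility, each mark is involved in at most $(k-1)Md2^d$ events. So each event has a variable in common with at most $\Delta$ others, where
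$$e(\Delta+1)\le ek^2M^2d2^d\le k^{6d}.$$

The local lemma (Erdős and Lovász, 1975) says that finitely many events of probability at most $p$, each independent of all but $\Delta$ of the others, can all be avoided if $ep(\Delta+1)\le1$. This gives the map $c$. ∎

**Lemma 3.6.** *For each $k$ there is $m_0\ge100$ such that, for $m\ge m_0$, the pair $(v,T)$ is slack whenever $k=2$ and $|T|\le m-3$, or $k\ge3$ and $|T|\le m$. For $k=2$ one can take $m_0=100$.*

*Proof.* For $k=2$, the number of secrets in question is $\binom{2m-|T|}m\ge\binom{m+3}3>m^3/6$. This exceeds $24m^2\ln2$ when $m\ge100$. For $k\ge3$, even fixing an entire part leaves at least $\binom{2m}m$ secrets. ∎

## 4 Sufficiency of Local Regularization in the PAC Model

Fix ranks and marks as in Lemma 3.5, and define
$$\psi_0(h,x)=\max_{w\in\mathrm{im}(h)\setminus\{h(x)\}}\ [c(w)\ne x]\cdot\big(1+\mathrm{rk}(w)\big).$$
For the one-time pad, this regularizer takes only the values $0$ and $1$.

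**Lemma 4.1.** *If $(v,T)$ is slack and $x\in T\setminus\{c(v)\}$, then $\psi_0$ succeeds at $(v,T,x)$.*

*Proof.* For a wrong hypothesis, the maximum includes $w=v$, so the score is at least $1+\mathrm{rk}(v)$. The right hypothesis given by Lemma 3.5 has score at most $\mathrm{rk}(v)$. ∎

**Theorem 4.2.** *The regularizer $\psi_0$ PAC learns every $(2,k)$-sharing class, with sample complexity $O_k(\frac1\epsilon\log\frac2{\epsilon\delta})$. If $k\ge3$, then also $\mathrm{err}_n(\psi_0)=O_k(1/n)$.*

*Proof.* We claim that the errors of an induced learner are confined to the parts missed by the sample, together with at most $m_0$ further points missed by the sample. We have seen this for samples with two labels.

Suppose that the only label is $v$. Let $R$ be the set of sample points, and let $P\supseteq R$ be the part of the target labeled $v$. The claim is immediate if $m<m_0$ or $|P\setminus R|\le3$. Otherwise $(v,R\cup\{x\})$ is slack for every $x\in P\setminus R$, by Lemma 3.6. By Lemma 4.1, the only possible error in $P$ is then $c(v)$. This proves the claim.

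Put $K=k+m_0$. Among the parts and the single points, at most $2K/\epsilon$ have mass at least $\epsilon/K$. A sample of size $n$ meets all of these except with probability $(2K/\epsilon)e^{-\epsilon n/K}$. When it does, the claim bounds the error by $\epsilon$.

Finally, let $k\ge3$. An instance with one label causes at most one mistake if $m\ge m_0$, and fewer than $m_0$ mistakes otherwise. Any other instance causes at most $k$ mistakes. ∎

This refutes the conjecture of Jafar et al. They observe that a coupon-collector experiment simulates a transductive instance, but puts too little mass on the withheld point to prevent PAC learning. The same experiment shows that the bound above is optimal.

**Theorem 4.3.** *For $\delta\le1/12$ and all sufficiently small $\epsilon$, the optimal PAC sample complexity on $\mathcal H_{\rm otp}$ is $\Theta(\frac1\epsilon\log\frac1{\epsilon\delta})$ for local regularizers and $\Theta(\frac1\epsilon\log\frac1\delta)$ for arbitrary learners.*

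*Proof.* Consider the learner that outputs the constant $v$ when it has seen only the label $v$, and outputs the target once it has seen two labels (compare Hou, 2026, Proposition 3.1). It fails only by missing a part of mass greater than $\epsilon$, which has probability at most $2e^{-\epsilon n}$.

Conversely, take two hypotheses that agree at one point and disagree at another, and give these points masses $1-2\epsilon$ and $2\epsilon$. Any learner fails on one of the two targets with probability at least $\frac12(1-2\epsilon)^n$. This settles the case of arbitrary learners.

By Theorem 4.2, it remains to show that local regularizers need $\Omega(\frac1\epsilon\log\frac1\epsilon)$ examples. Let $m=\lfloor1/(2\epsilon)\rfloor$ and take $(P,h)$ from Theorem 3.3. Draw $\lceil m\ln m\rceil$ points uniformly from $P$. As $m\to\infty$, the number of missed points converges in distribution to a Poisson variable of mean $1$. Thus exactly one point is missed with probability $1/e+o(1)$, and by symmetry this point is uniform in $P$. The canonical learner therefore has error at least $1/m>\epsilon$ with probability at least $1/(4e)-o(1)>1/12$. ∎

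## 5 Robust Hat Guessing

In the classical game, each player sees all hats but their own and guesses its color. With $q$ colors, the players can ensure that a $1/q$ fraction of the wearers of each color guess correctly, up to rounding (Butler et al., 2008). We need an approximately balanced strategy with an extra property: in every configuration, most guesses stay the same under every change of at most six hats.

We begin with the easier goal of making most guesses incorrect. The proof uses a random-sign sketch of the kind introduced for streaming by Alon, Matias and Szegedy (1999).

**Lemma 5.1.** *Fix $L\ge2$. For all sufficiently large $K$ there are maps $J_1,\dots,J_K:\mathbb Z_L^K\to\mathbb Z_L$ such that, for every $\tau\in\mathbb Z_L^K$, all but at most $3K/L$ indices $\beta$ satisfy*
$$J_\beta(\tau')=J_\beta(\tau)\ne\tau_\beta\quad\text{for every $\tau'$ within distance $6$ of $\tau$}.$$

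*Proof.* Choose $u_1,\dots,u_K\in\{\pm1\}^r$, with $r=O_L(\log K)$, such that $|\langle u_\alpha,u_\beta\rangle|\le r/(12L^2)$ for $\alpha\ne\beta$. Random vectors have this property with positive probability, by Hoeffding's inequality. The sketch $\sigma(\tau)=\sum_\alpha\tau_\alpha u_\alpha\in\mathbb Z^r$ takes at most $(2LK)^r=\exp(O_L(\log^2K))$ values.

Draw independent uniform offsets $\theta_\beta\in[0,L)$, and set
$$a_\beta(\tau)=\Big(\theta_\beta-\tfrac1r\langle u_\beta,\sigma(\tau)\rangle\Big)\bmod L\ \in[0,L),\qquad J_\beta(\tau)=\lfloor\tau_\beta+a_\beta(\tau)\rfloor\bmod L.$$
Since $\langle u_\beta,u_\beta\rangle=r$, we have
$$\tau_\beta+a_\beta(\tau)\equiv\theta_\beta-\tfrac1r\sum_{\alpha\ne\beta}\tau_\alpha\langle u_\alpha,u_\beta\rangle\pmod L.$$
Changing six entries of $\tau$ moves the right side by at most $6L/(12L^2)=1/(2L)$. Hence $\beta$ satisfies the conclusion unless $a_\beta(\tau)$ lies in $[0,1)$ or within $1/(2L)$ of an integer. In these cases, call $\beta$ exceptional.

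The set of exceptional indices depends on $\tau$ only through the sketch. For a fixed sketch, the indices are exceptional independently, each with probability at most $2/L$. By Hoeffding's inequality, more than $3K/L$ are exceptional with probability at most $\exp(-2K/L^2)$. A union bound over the sketches completes the proof. ∎

We obtain balance by grouping the players into blocks and letting each block avoid the few guessing patterns that are biased for it.

**Lemma 5.2.** *Fix $q\ge2$ and $\eta\in(0,1]$. For all sufficiently large $d$ there are maps $g_1,\dots,g_d:\mathbb Z_q^d\to\mathbb Z_q$ with the following property. For every $z\in\mathbb Z_q^d$ there is a set $U(z)\subseteq[d]$ of size at most $\eta d$ such that:*

1. *if $x\notin U(z)$, then $g_x(z')=g_x(z)$ for all $z'$ within distance $6$ of $z$;*
2. *for each $b\in\mathbb Z_q$,*
$$\big|\{x\notin U(z):g_x(z)=z_x=b\}\big|\le\tfrac1q\big|\{x:z_x=b\}\big|+\eta d.$$

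*Proof.* Put $\ell=\lceil q/\eta^2\rceil$, $L=\lceil6\ell/\eta\rceil$, $I=\mathbb Z_L^\ell$ and $s=q^{|I|}$. Divide $[d]$ into $K=\lfloor d/s\rfloor$ blocks of size $s$ and fewer than $s$ leftover points. Identify each block with the set of functions $x:I\to\mathbb Z_q$. For $j\in I$, *pattern $j$* makes the guess $x(j)$ at each point $x$ of the block.

Call $j$ *biased* for a block if, for some $b$,
$$\frac1s\sum_{x\text{ in the block}}[z_x=b]\Big([x(j)=b]-\frac1q\Big)>\eta.$$
For fixed $b$, the functions $x\mapsto[x(j)=b]-1/q$, for $j\in I$, are orthogonal under the uniform measure and have norm at most $1$. By Bessel's inequality, at most $1/\eta^2$ patterns satisfy the display for this $b$. So each block has at most $\ell$ biased patterns.

List the biased patterns of block $\beta$ in a fixed order, padding the list to length $\ell$ with a fixed pattern. Let $\tau^i_\beta\in\mathbb Z_L$ be the $i$th entry of the $i$th listed pattern. This defines $\tau^1,\dots,\tau^\ell\in\mathbb Z_L^K$. The entry $\tau^i_\beta$ depends only on the restriction of $z$ to block $\beta$. Thus changing six entries of $z$ changes each $\tau^i$ in at most six entries.

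Let block $\beta$ guess according to the pattern
$$\big(J_\beta(\tau^1),\dots,J_\beta(\tau^\ell)\big)\in I,$$
and let the leftover points guess $0$. Let $U(z)$ consist of the leftover points and of all blocks that violate the conclusion of Lemma 5.1 for some $\tau^i$. Then $|U(z)|\le s+3\ell d/L\le\eta d$ for large $d$, and property 1 holds.

In each remaining block, the chosen pattern differs from the $i$th listed pattern in its $i$th entry, for every $i$. It is therefore not biased. Summing over these blocks gives property 2. ∎

## 6 The Exact Error in the Transductive Model

In this section $k=2$, and $\bar h(x)$ denotes the label of $h$ other than $h(x)$. Every wrong hypothesis for $(v,T,x)$ has $\bar h(x)=v$. We will repeatedly use the following fact:

$(\ast)$ If $P_i(C)$ and $P_i(C')$ have at least $m-3$ common points, then $C$ and $C'$ are within distance $6$.

### 6.1 The One-Time Pad

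**Theorem 6.1.** *We have $\mathrm{err}(\mathcal H_{\rm otp})=1/4$. Moreover, a single local regularizer $\psi_1$ has $\mathrm{err}_n(\psi_1)=1/4+o(1)$ and PAC sample complexity $O(\frac1\epsilon\log\frac2{\epsilon\delta})$.*

*Proof.* The lower bound is Theorem 3.3. For the upper bound, give $h=h_{A,B}$ the **phase vector** $z(h)\in\mathbb Z_4^d$, where
$$z_x(h)=0,1,2,3\quad\text{according as}\quad(A(x),B(x))=(0,0),(0,1),(1,1),(1,0).$$
The parity of $z_x(h)$ is $C_h(x)$. If $h$ and $h'$ have a common label $v$, their phase vectors differ exactly where their secrets do. Furthermore,
$$h(x)=v\ne h'(x)\quad\Longrightarrow\quad z_x(h')=z_x(h)+1\ \text{ in }\mathbb Z_4.\tag{1}$$
Indeed, for $v=(0,A)$ the transition is $(0,0)\to(0,1)$ or $(1,1)\to(1,0)$. For $v=(1,B)$ it is $(0,1)\to(1,1)$ or $(1,0)\to(0,0)$.

Choose $\eta_m\to0$ so slowly that the conclusion of Lemma 5.2 holds for every $m$ with $q=4$, $\eta=\eta_m$ and $d=2m$. For small $m$ one can take $\eta_m=1$, which makes the conclusion trivial. Take the marks of Lemma 3.5 for $\mathrm{rk}\equiv0$, and define
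$$\psi_1(h,x)=\begin{cases}0&\text{if }c(\bar h(x))=x,\\[2pt]1+\Big(\big(z_x(h)-g_x(z(h))-1\big)\bmod4\Big)&\text{otherwise.}\end{cases}$$

If $x\ne c(v)$, every wrong hypothesis for $(v,T,x)$ has positive score. If $(v,T)$ is also slack, Lemma 3.5 supplies a right hypothesis of score $0$. So Lemma 4.1 holds for $\psi_1$, and the proof of Theorem 4.2 gives the PAC bound.

Now consider an instance of size $n$ with target $h^*\in\mathcal H_m$, a single label $v\in Y_i$, and point set $T$. If $m<100$ or $|T|\le m-3$, there are fewer than $100$ mistakes. Suppose instead that $|T|\ge m-2$, and write $z=z(h^*)$. Let $x\in T$ satisfy
$$x\ne c(v),\qquad x\notin U(z),\qquad g_x(z)\ne z_x.$$
Then $\kappa=(z_x-g_x(z)-1)\bmod4$ is at most $2$, and the target has score at most $1+\kappa$.

Let $h'$ be wrong for $(v,T,x)$. By $(\ast)$, its phase vector is within distance $6$ of $z$, so $g_x(z(h'))=g_x(z)$. By (1), its score is $2+\kappa$. Thus $\psi_1$ succeeds at $(v,T,x)$.

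On $T$, the vector $z$ takes only the two values of parity $i$. These values occur $m$ times in total in $z$. By Lemma 5.2, the number of mistakes is at most
$$1+\eta_md+\Big(\frac m4+2\eta_md\Big)=1+\frac m4+6\eta_mm.$$
Since $m\le n+2$ and $\eta_m\to0$, this is at most $n/4+o(n)$, uniformly in $m$. Instances with two labels cause at most two mistakes. ∎

### 6.2 Arbitrary Schemes

A general scheme has no phase in $\mathbb Z_4$, but the secret itself serves as a phase in $\mathbb Z_2$. One further step is needed to make the guesses compatible with the ranks.

**Theorem 6.2.** *Every $(2,2)$-sharing class $\mathcal H$ has $\mathrm{err}(\mathcal H)\le1/2$.*

*Proof.* Fix $\eta\in(0,1)$ and put $Q=\lceil1/\eta\rceil$. Bounded values of $m$ cause boundedly many mistakes under any regularizer. So assume that $m\ge100$ and that Lemma 5.2 applies with $q=2$ and $d=2m$.

For a secret $C$, let $\rho(C)=\sum_{y\le m}C(y)$, and write $\lfloor\rho(C)/13\rfloor=2a(C)+b(C)$ with $b(C)\in\{0,1\}$. Override some of the guesses by setting
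$$G_x(C)=\begin{cases}b(C)&\text{if }x\equiv a(C)\pmod Q,\\g_x(C)&\text{otherwise.}\end{cases}$$
Let $\psi_2(\cdot,x)$ order the finite set $\mathcal H_m$ lexicographically by the triple
$$\Big([c(\bar h(x))\ne x],\ \ [G_x(C_h)=C_h(x)],\ \ \mathrm{rk}(\bar h(x))\Big).$$
Call $x$ **safe** for $C$ if $G_x(C')\ne C(x)$ for all secrets $C'$ within distance $6$ of $C$.

Let $v\in Y_i$ and $x\in T\setminus\{c(v)\}$. We claim that $\psi_2$ succeeds at $(v,T,x)$ if $x$ is safe for some $C$ with $T\subseteq P_i(C)$. Every wrong hypothesis has a triple of the form $(1,\cdot,\mathrm{rk}(v))$. There are two cases.

- Suppose $|T|\ge m-2$. By $(\ast)$ and safety, the second entry is $1$ for every wrong hypothesis. It is $0$ for the right hypothesis $h_{v,C}$.
- Suppose $|T|\le m-3$. Choose $T'$ with $T\subseteq T'\subseteq P_i(C)$ and $|T'|=m-3$, and apply Lemma 3.5 to $(v,T',x)$. The resulting right hypothesis has second entry $0$, by $(\ast)$ and safety. Also, its first entry is $0$ or its third entry is below $\mathrm{rk}(v)$.

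In each case a right hypothesis precedes all wrong ones, which proves the claim.

Consider an instance of size $n$ with the single label $v$ and point set $T$. Put $u=m-|T|$, and suppose first that $u\ge26Q$. Both $[m]$ and $[2m]\setminus[m]$ have at least $u$ points outside $T$. Hence $\rho$ takes $u+1$ consecutive values on the secrets with $T\subseteq P_i(C)$. For any $x\in T$, one of these secrets therefore satisfies
$$\rho(C)\equiv13(2x+1-i)+6\pmod{26Q}.$$
Every $C'$ within distance $6$ of it has $a(C')\equiv x\pmod Q$ and $b(C')=1-i$. So $x$ is safe for $C$, and the instance causes at most one mistake.

Suppose now that $u<26Q$, and let $C$ be the secret of the target. Within distance $6$ of $C$, the function $a$ takes at most two values. So at most $2\lceil d/Q\rceil\le2\eta d+2$ points have their guess overridden at any such secret. Every other point of $T$ is safe for $C$, unless it lies in $U(C)$ or has $g_x(C)=i$. The number of mistakes is thus at most
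$$1+(2\eta d+2)+\eta d+\Big(\frac m2+\eta d\Big)=\Big(\frac12+8\eta\Big)m+3.$$
Since $m<n+26Q$, we obtain $\limsup_n\mathrm{err}_n(\psi_2)\le1/2+8\eta$. Finally, $\eta$ was arbitrary. ∎

To match this bound, we use a random scheme. There are too many regularizers for a direct union bound. We instead describe the successes of each one approximately by a small sample of them, in the spirit of the container method of Kleitman and Winston (1982).

**Theorem 6.3.** *There is a $(2,2)$-sharing class on which every local regularizer has $\mathrm{err}_n(\psi)\ge1/2-O(n^{-1/5})$. In particular, this class has $\mathrm{err}(\mathcal H)=1/2$.*

*Proof.* For each large $m$, we construct a scheme that forces the stated error at $n=m$. For small $m$, use the one-time pad.

Let $M=\binom{2m}m$, and let $Y_0,Y_1$ have size $N$, where $N$ is a large multiple of $m$. Choose independent uniform bijections $\pi_C:Y_0\to Y_1$, one for each secret. Share $C$ as $(y,\pi_C(y))$ with $y$ uniform. Privacy always holds. Reconstruction holds exactly when the bijections form the rows of a Latin rectangle, and we then call the choice *valid*. For fixed $M$, the probability of validity tends to $\exp(-\binom M2)>0$ as $N\to\infty$ (Erdős and Kaplansky, 1946). A valid scheme has $MN$ hypotheses, with exactly one for each share and secret.

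Fix $x\in[d]$. Write $C\sim C'$ if the two secrets differ at $x$ and at exactly one other point. This defines an $m$-regular bipartite graph, and we fix a decomposition of it into $m$ perfect matchings. Say that $h$ **wins** at $x$ if $h\prec_xh'$ for all $m$ hypotheses $h'$ with $C_{h'}\sim C_h$ and $\bar h'(x)=h(x)$.

Let $P$ be the part of $C_h$ containing $x$. When $x$ is withheld from the instance $(P,h)$, the consistent hypotheses are $h$ and these $m$ competitors. So the canonical learner is correct at $x$ exactly when $h$ wins at $x$. By averaging over the instances $(P,h)$, it suffices to find a valid scheme in which every $x$ and every order have at most $(1/2+O(m^{-1/5}))MN$ winners.

**Lemma 6.4.** *There is a family $\mathcal F$ of tuples $(R_C)_C$ of subsets of $Y_0\times Y_1$, depending only on $m,N,x$, with the following properties.*

1. *$|\mathcal F|\le K_m(2m^2+2)^{3MN/\sqrt m}$, where $K_m$ depends only on $m$.*
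2. *Each tuple satisfies $\sum_C|R_C|\le(\frac12+\frac1m)MN^2$.*
3. *For every valid scheme and every order, there is a tuple in $\mathcal F$ such that all but at most $3MN/\sqrt m$ winners $h$ have their pair of shares in $R_{C_h}$.*

*Proof.* We construct a tuple for each valid scheme and order, and let $\mathcal F$ be the set of tuples obtained. Represent the order by distinct scores $\psi(h)\in(0,1)$.

*Sampling.* Put each secret into a set $\mathcal S$ independently with probability $p=m^{-1/2}$. Independently, choose one of the $m$ perfect matchings uniformly, and denote it by $C\mapsto C^*$. For a secret $C$ and $v\in Y_{1-C(x)}$, let $W(v,C)$ be the set of winners $h$ with $h(x)=v$ and $C_h\sim C$. Let $\Lambda(v,C)$ be the largest score of a member of $W(v,C)$ whose secret lies in $\mathcal S$, or $0$ if there is none. By the definition of winning, every hypothesis $h$ satisfies
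$$\Lambda(\bar h(x),C_h)<\psi(h).\tag{2}$$

Call a winner $h$ *missed* if $\psi(h)>\Lambda(h(x),C_h^*)$. The $j$th highest score in $W(v,C)$ exceeds $\Lambda(v,C)$ with probability $(1-p)^j$, and these probabilities sum to at most $1/p$. There are $MN$ pairs $(v,C)$, and each edge lies in the chosen matching with probability $1/m$. So the expected number of missed winners is at most $MN/(pm)=MN/\sqrt m$. By Markov's inequality, we may fix the random choices so that $|\mathcal S|\le3M/\sqrt m$ and at most $3MN/\sqrt m$ winners are missed.

*Rounding.* Fix a matched pair $\{C,C^*\}$. For each of the $2N$ shares $v$, exactly one of $\Lambda(v,C)$ and $\Lambda(v,C^*)$ is defined. Call it the *key* of $v$ for this pair. If a winner $h$ has its secret in this pair and is not missed, then by (2) the key of $\bar h(x)$ is strictly below the key of $h(x)$.

Sort the $2N$ keys, and take those in positions $2Nj/m$, for $j\in[m]$, as *thresholds*. They divide the real line into *cells*: the thresholds themselves and the complementary open intervals. Each open interval contains at most $2N/m$ keys. Let $R_C$ consist of the pairs $(y_0,y_1)$ for which one of the following holds:

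- the key of $y_{1-C(x)}$ lies in a lower cell than the key of $y_{C(x)}$;
- the two keys lie in the same open interval.

Define $R_{C^*}$ in the same way. Property 3 follows. Only pairs of the second kind can belong to both sets, so $|R_C|+|R_{C^*}|\le N^2+2N^2/m$. Summing over the $M/2$ matched pairs gives property 2.

*Counting.* Record the matching, the set $\mathcal S$, and the relative order, with ties, of $0$ and all $Mm/2$ thresholds. The number of possibilities is bounded by some $K_m$ independent of $N$.

Next, for each $C\in\mathcal S$ and $v\in Y_{C(x)}$, record whether $h_{v,C}$ wins. If it does, also record the position of its score relative to the $m^2$ thresholds of the matched pairs that contain a neighbor of $C$. There are at most $2m^2+2$ possibilities for each of these $|\mathcal S|N$ records.

Each key is the maximum of $0$ and of some scores whose cells have been recorded. The records therefore determine the cell of every key, and hence the tuple, without reference to the bijections $\pi_C$. This gives property 1. ∎

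We return to the theorem. For a fixed tuple in $\mathcal F$ and unconditioned random bijections, let
$$Z=\sum_C\big|\{y\in Y_0:(y,\pi_C(y))\in R_C\}\big|.$$
By property 2, $\mathbb EZ\le(1/2+1/m)MN$. Reveal the $MN$ values $\pi_C(y)$ one at a time. The completions of two different choices of the next value correspond under a transposition, which changes $Z$ by at most $2$. Azuma's inequality therefore gives
$$\Pr\big[Z>\mathbb EZ+m^{-1/5}MN\big]\le\exp\big(-m^{-2/5}MN/8\big).$$

For large $m$ we have $m^{-2/5}/8>3m^{-1/2}\ln(2m^2+2)$. By property 1, the probability that this deviation occurs for some $x$ and some tuple tends to $0$ as $N\to\infty$. Validity has a positive limiting probability, so some valid scheme avoids all these deviations. By property 3, every $x$ and every order in that scheme have at most
$$\Big(\tfrac12+\tfrac1m+m^{-1/5}+3m^{-1/2}\Big)MN$$
winners, as required. ∎

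## 7 Restricting the Secrets

The upper bounds above use the fact that every balanced partition is a secret. We now show that this assumption cannot be dropped, even for the one-time pad.

For $d=2^\ell$, identify $[d]$ with $\{0,1\}^\ell$. The coordinate functions $C_i(x)=x_i$ are secrets. Let $\mathcal H_{\rm coord}\subseteq\mathcal H_{\rm otp}$ consist of the hypotheses with these secrets, over all $\ell\ge2$. As a subclass of $\mathcal H_{\rm otp}$, it is learnable. The next proof starts from the four-cycles of Jafar et al., and its PAC part follows Hou's (2026) argument that a random sample removes competitors independently.

**Theorem 7.1.** *Every local regularizer $\psi$ for $\mathcal H_{\rm coord}$ has $\mathrm{err}_n(\psi)\ge1-1/n$ for all $n\ge3$, and fails to PAC learn the class.*

*Proof.* Fix $\ell$, and write $h_{v,i}$ for $h_{v,C_i}$. For $v\in Y_b$ and $i\ne j$, let
$$X(v,i,j)=\{x:\ x_i=b\ne x_j,\ \ h_{v,j}\prec_xh_{v,i}\}.$$
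We measure its density within the subcube $\{x:x_i=b\ne x_j\}$.

Fix $x,i,j$ with $x_i=0$ and $x_j=1$, and put $\Delta=C_i\oplus C_j$. The hypotheses with secret $C_i$ or $C_j$ split into the cycles
$$h_{A,B}\to h_{A,B\oplus\Delta}\to h_{A\oplus\Delta,B\oplus\Delta}\to h_{A\oplus\Delta,B}\to h_{A,B},\qquad A\oplus B=C_i.$$
The arrows are exactly the pairs $h\to h'$ among these hypotheses with $\bar h'(x)=h(x)$. Each cycle has an arrow with $h'\prec_xh$. Hence the sets $X(v,i,j)$ have average density at least $1/4$. Fix $v\in Y_b$ and $i$ such that the sets $X_j=X(v,i,j)$ have average density at least $1/4$ over $j\ne i$.

*The transductive model.* Let $G$ be the set of $j$ for which $X_j$ has density at least $1/8$. Then $|G|\ge(\ell-1)/8$. For $j\in G$, call an $(n-2)$-subset of $G\setminus\{j\}$ *blocked for $j$* if no point of $X_j$ is identically $b$ on it. If there are $r$ disjoint blocked sets, then $1/8\le(1-2^{2-n})^r$, so $r\le2^n$.

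A uniform $(n-2)$-subset of $G\setminus\{j\}$ is a uniform member of a random family of $\lfloor(|G|-1)/(n-2)\rfloor$ disjoint such sets. It is therefore blocked with probability $O_n(1/\ell)$. By a union bound, for large $\ell$ there is a set $J\subseteq G$ of size $n-1$ such that $J\setminus\{j\}$ is not blocked for $j$, for any $j\in J$.

For each $j\in J$, choose $x^j\in X_j$ equal to $b$ on $J\setminus\{j\}$. Let $x^0$ equal $b$ exactly on $J\cup\{i\}$. Consider these $n$ points with target $h_{v,i}$. When $x^j$ is withheld, for $j\in J$, the consistent hypotheses are exactly $h_{v,i}$ and $h_{v,j}$. Since $x^j\in X_j$, the canonical learner errs there. It thus makes at least $n-1$ mistakes.

*The PAC model.* Let $\ell=2^s$, and draw $s$ examples uniformly from $\{x:x_i=b\}$, all labeled $v$. Each $h_{v,j}$ with $j\ne i$ remains consistent independently with probability $1/\ell$. Exactly one of them remains with probability $(1-1/\ell)^{\ell-1}\ge1/e$, and its index $j$ is then uniform. In that event, the error of the canonical learner is half the density of $X_j$. Its expected error is therefore at least $1/(8e)$, and $s$ was arbitrary. ∎

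## 8 Conclusion

When all balanced partitions are secrets, the power of threshold secret sharing against local regularization is now determined. The one-time pad forces limiting transductive error exactly $1/4$, and the best two-player scheme forces exactly $1/2$. Learnable classes with more players force none. Every learnable sharing class is PAC learned by a local regularizer. Stronger obstructions appear once the secrets are restricted.

Two questions remain. Our hat-guessing strategy converges slowly, and we do not know the rate at which the optimal error on $\mathcal H_{\rm otp}$ approaches $1/4$. We also do not know which sets of secrets make the one-time pad PAC learnable by a local regularizer.
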